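# Equal Bit Budgets Can Be Polynomially Suboptimal for Matching the Loss of Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

***Abstract*—The analysis of Adaptively-Compressed SGD (AC-SGD) recommends dividing a total communication budget equally among the clients. We show that, for matching the loss of uncompressed SGD on smooth non-convex objectives, equal division can be the worst choice up to logarithmic factors. This happens even when all $W$ clients have the same objective and isotropic Gaussian gradient noise. The benchmark is $K$ steps of SGD with batch size $B$ and step size $1/L$. We assume that there are $T\ge 2BK$ rounds, that the dimension satisfies $d\gtrsim WT\log(WT)$, and that the noise is small but not exponentially small. In this regime we characterize the sufficient budgets up to logarithmic factors: either one client may send $d$ bits, or all clients together may send $d(1+BK^2/T)$ bits. The lower bound allows arbitrary encoders, adaptive message lengths, client memory, local steps and a free downlink. As a result, equal division can need $\Omega(W/\log W)$ times as many bits as the best division, while the ratio can never exceed $W$. The extra bits pay for agreeing on which good model to upload. For convex objectives, or for exact gradients, this cost disappears.**

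***Index Terms*—Distributed Learning, Communication Budget, Lower Bounds, Non-Convex Optimization, Common Randomness**

## I. Introduction

A distributed learning system with a limited uplink must decide when to spend its bits and which clients should spend them. Yan *et al.* [1] study both questions for AC-SGD. They measure the *compression error*, the loss incurred on top of that of uncompressed SGD. For strongly convex objectives, their bound on this error is proportional to $\sum_i 1/C^{(i)}$, where $C^{(i)}$ is the budget of client $i$. They conclude that a total budget should be divided equally, and support this with experiments on a non-convex model [1, Sec. VI-C and Table VI].

We ask how far this conclusion can be improved when the protocol may change together with the budgets. There is an obvious ceiling. If some division of $C$ bits achieves a given error, then so does giving $C$ bits to each of the $W$ clients. Equal division therefore wastes at most a factor $W$.

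For identical clients one might expect no waste at all. Suppose that every client has time to train a model alone. Then each could upload a different $1/W$ fraction of the coordinates, for a total of about $d$ bits. We confirm that this works for convex objectives.

On a non-convex objective, however, independent runs may end at unrelated minimizers, whose coordinates cannot be combined. We show that no protocol avoids this difficulty. If no single client can afford to describe a model, the clients must stay in agreement throughout training. This can cost about $d$ bits for every SGD step.

Our results hold in a high-dimensional, small-noise regime in which each client has time to run the benchmark alone (Assumption 3). The contributions are as follows.

- We prove a lower bound for every protocol. If each client has at most a small multiple of $d$ bits, then matching the loss of SGD takes $\tilde\Omega(d(1+BK^2/T))$ bits in total.
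- We give protocols that meet this bound up to logarithmic factors. This determines the cost of every division of the budget.
- We exhibit parameters for which the same total budget gives compression error at least $0.9\Delta$ when divided equally, and at most $e^{-\Omega(W)}\Delta$ when given to one client. Here $\Delta$ bounds the initial loss gap.
- We show that both non-convexity and gradient noise are needed for this effect.

## II. Related Work

**Lower Bounds for Compressed Optimization** The bounds of [2], [3] count total bits, but rely on the clients holding different functions. Those of [4]–[7] treat convex problems and limit the information returned for each query of the optimizer, which excludes local steps. For non-convex problems with a common objective, the closest results are [8] and [9]. Both concern stationary points and assume random sparsification. Local steps are allowed in [9], whose bound is capped by the time that one client needs to finish alone. Our bound applies when that much time is already available.

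**Dividing a Budget** For Gaussian mean estimation, the minimax rate with $W$ clients of $C$ bits each depends on $W\min\{C,d\}$ [10]. Spreading the bits thinly is therefore harmless there. Small per-client budgets are known to be harmful when the samples have algebraic structure, as in parity learning [11]. In our setting the noise has no structure, and the obstacle comes from the objective.

**Agreement** Bogdanov and Mossel [12] used hypercontractivity to bound the probability that two parties extract the same string from correlated data. Lemma 1 below is a Gaussian version of their argument. Accounting for communication by guessing the transcript follows [13]. Pointer chasing was used in [14] to study the number of rounds needed to generate common randomness. Replicability of learning and of convex optimization is studied in [15], [16]. Our synchronization protocol applies the Poisson matching lemma of [20].

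**Hard Objectives** Objectives that reveal hidden directions one at a time are standard [17], and gradient methods are known to be able to emulate circuits [18], [19]. We use both ideas. The new ingredient is a chain in which the noise selects the next link, so that agreement must be paid for again at every link.

To our knowledge, no earlier work shows a polynomial loss from equal budgets for identical clients with Gaussian gradient noise. Table I compares the settings.

TABLE I. SETTINGS COVERED BY COMMUNICATION LOWER BOUNDS.

| | Common objective | Arbitrary encoders | Local steps | Non-convex |
|---|---|---|---|---|
| [2], [3] | × | ✓ | ✓ | × |
| [4]–[7] | ✓ | ✓ | × | × |
| [8] | ✓ | × | × | ✓ |
| [9] | ✓ | × | ✓ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

## III. System Framework and Problem Formulation

### A. Uncompressed SGD

There are $W\ge2$ clients, a server, and a known initial point $\mathbf x_0\in\mathbb R^d$.

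**Assumption 1** (Smoothness). *The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(\mathbf x_0)-\inf F\le\Delta$.*

**Assumption 2** (Identical Clients with Gaussian Noise). *A query at $\mathbf x$ by any client returns $\nabla F(\mathbf x)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I/d)$ is drawn independently for each query.*

These are special cases of the smoothness and bounded-variance assumptions in [1]. The *benchmark* is the uncompressed iteration

$$\mathbf x_{s+1}=\mathbf x_s-\frac1L\,\bar{\mathbf g}_s,\qquad s=0,\dots,K-1,\tag{1}$$

where $\bar{\mathbf g}_s$ averages $B$ queries at $\mathbf x_s$. Taking $B=1$ gives ordinary SGD, and $B=W$ gives the distributed SGD of [1].

### B. Protocols with Communication Budgets

A protocol runs for $T$ rounds. In each round, every client makes one query at a point of its choice and then sends a binary string, possibly empty. Client $i$ may send at most $C^{(i)}$ bits in all. After round $T$, the server outputs $\hat{\mathbf x}$.

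As in [1], the downlink is free, so every client sees all messages from earlier rounds. Memory, computation and shared randomness are unrestricted, and all parameters are known. The model includes AC-SGD, its periodic variant, and error compensation.

The *minimax compression error* is

$$\mathcal E=\inf_{\text{protocols}}\ \sup_F\ \big\{\mathbb E F(\hat{\mathbf x})-\mathbb E F(\mathbf x_K)\big\},\tag{2}$$

where $F$ ranges over the functions in Assumption 1. We write

$$C_{\max}=\max_iC^{(i)},\qquad C_{\rm tot}=\sum_iC^{(i)},\qquad N=\frac{BK^2}{T},\qquad \lambda=\ln\Big(e+\frac{dBL\Delta}{\sigma^2}\Big).$$

**Assumption 3** (Regime). *For a sufficiently large absolute constant $C_0$,*

$$T\ge2BK,\qquad d\ge C_0WT\ln(2WT),\qquad K\ge C_0\lambda,\qquad 0<K\sigma^2\lambda^5\le BL\Delta.\tag{3}$$

The first condition gives each client time to run the benchmark alone. The second says that the model is large, and the third excludes noise that is exponentially small in $K$. The fourth is, up to the factor $\lambda^5$, the condition under which the standard non-convex step-size rule [21] selects $1/L$.

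Throughout, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the other parameters.

## IV. The Cost of Agreement

We first isolate the difficulty in a search game, and then build the game into a smooth objective.

### A. A Noisy Pointer Game

A *label* is a vector $w\in\{\pm1\}^m$. It is *close* to $\theta\in\mathbb R^m$ if it differs from $\operatorname{sgn}\theta$ in at most $m/8$ positions. For a fixed label and $\theta\sim\mathcal N(0,I_m)$, Hoeffding's inequality gives

$$\Pr[w\text{ is close to }\theta]\le e^{-m/4}.\tag{4}$$

An accurate sample of $\theta$ lets a client find a close label. It is much harder for two clients to find the same one.

**Lemma 1** (Agreement on One Label). *Let $\theta\sim\mathcal N(0,I_m)$. One party sees $\theta$, and another sees $b\ge1$ independent samples from $\mathcal N(\theta,\omega^2I_m)$. They may share independent randomness, but do not communicate. The probability that they output the same label, and that this label is close to $\theta$, is at most*

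$$\exp\Big(-\frac{m}{16(1+b/\omega^2)}\Big).$$

The proof is in Appendix A.

The game chains many such tasks together. Its *nodes* are the pairs $(k,w)$, where $0\le k\le n$ and $w$ is a label. Each node has an independent hidden vector $\theta(k,w)\sim\mathcal N(0,I_m)$.

An *edge* of level $k\in\{1,\dots,n\}$ is a triple $(k,w,w')$, with *tail* $(k-1,w)$ and *head* $(k,w')$. It is *valid* if $k=1$ or if $w'$ is close to $\theta(k-1,w)$.

Rounds and budgets are as in Section III-B, but a query now names an edge. The client learns whether the edge is valid. If it is, the client *reads* the head: it receives a fresh sample from $\mathcal N(\theta(k,w'),\omega^2I_m)$. After round $T$ the server names an edge, and it wins if that edge is valid and has level $n$.

**Lemma 2** (Hardness of the Game). *For $n\ge3$, every protocol wins with probability at most*

$$e^{\Gamma}\left[e^{-m/8}+4^{C_{\max}}e^{-m/4}+4^{C_{\rm tot}}\exp\Big(-\frac{m(n-2)^2}{16(n+T/\omega^2)}\Big)\right],\tag{5}$$

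*where $\Gamma=O(WT\ln(2WT))$. The probability is also at most $2^{WT}4^{C_{\rm tot}}e^{-m/4}$.*

The proof is in Appendix B. The second term in (5) reflects that a client with a small budget cannot pass on what it alone has read. Every node on a winning path must therefore be read by two clients. The third term charges for these agreements.

### B. Building the Game into an Objective

**Lemma 3** (Embedding). *Under Assumptions 2 and 3, there are game parameters $m=\Theta(d)$, $n=\Theta(K/\lambda)$ with $n\ge4$, and $\omega^2=\Theta(B/\lambda^2)$, and objectives $F_\theta$ indexed by the hidden vectors, with the following properties. Call $\theta$ admissible if every hidden vector has norm at most $3\sqrt m$.*

1. *The probability that $\theta$ is admissible is $1-o(1)$. In that case $F_\theta$ satisfies Assumption 1, and $-0.99\Delta\le F_\theta\le0.01\Delta$.*
2. *With probability $1-o(1)$ over $\theta$ and the noise, the benchmark reaches $F_\theta(\mathbf x_K)\le-0.96\Delta$.*
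3. *Each point $\mathbf x$ determines an edge $e(\mathbf x)$, independently of $\theta$. A gradient query at $\mathbf x$ can be simulated exactly by naming $e(\mathbf x)$.*
4. *For admissible $\theta$, if $F_\theta(\mathbf x)<-0.01\Delta$, then $e(\mathbf x)$ is a valid edge of level $n$.*

The proof is in Appendix C. On this objective, SGD plays the game. It reads a hidden vector, rounds its noisy copy to a label, and applies an error-correcting code to the label. The code moves distinct labels far apart, so that a smooth function can attach independent data to each. A valid final edge leads into a deep well.

### C. Lower Bound on the Compression Error

**Theorem 1** (Insufficient Budgets). *There is an absolute constant $c_0>0$ such that, under Assumptions 1–3, the two conditions*

$$C_{\max}\le c_0d\qquad\text{and}\qquad C_{\rm tot}\le c_0d\Big(1+\frac N{\lambda^4}\Big)\tag{6}$$

*together imply $\mathcal E\ge0.9\Delta$.*

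The proof is in Appendix D.

**Remark 1.** *If $T=2BK$, then $N=K/2$. Clients with small budgets must then send $\tilde\Omega(d)$ bits in total for each step of the benchmark. Neither adaptive compression levels nor local steps can reduce this.*

## V. Performance Analysis

Both thresholds in (6) are correct up to logarithmic factors.

**Theorem 2** (Sufficient Budgets). *Let $0<\varepsilon<1$ and $\ell=\lceil C_1\ln(d/\varepsilon)\rceil$, where $C_1$ is a sufficiently large absolute constant. Under Assumptions 1–3, either of the conditions*

$$C_{\max}\ge d\ell\qquad\text{or}\qquad C_{\rm tot}\ge3d\ell(1+N)\tag{7}$$

*implies $\mathcal E\le\varepsilon\Delta$.*

The proof is in Appendix E. Under the first condition, one client runs the benchmark and uploads the result. Under the second, the clients follow Algorithm 1. They use their spare time to average away most of the gradient noise, and replace it with artificial noise on which they can agree cheaply.

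**Algorithm 1** Synchronized SGD with Arbitrarily Divided Budgets

1. Set $b=\lfloor T/(BK)\rfloor$, and partition the coordinates into $\lceil d/b\rceil$ groups of size at most $b$.
2. For $s=0,\dots,K-2$:
   - Each client $i$ averages $bB$ gradients at $\mathbf x_s$ and computes its own update $\mu_i$ with step size $1/L$.
   - For each group, a designated client $i$ samples those coordinates of $\mathbf x_{s+1}$ from $\mathcal N\big(\mu_i,(1-\frac1b)\frac{\sigma^2}{dBL^2}I\big)$, using shared randomness.
   - That client sends $\ell$ bits, from which every other client $j$ recovers the sample with the help of $\mu_j$.
3. Each client takes the last step with $B$ fresh gradients. Each coordinate of the result is uploaded by a designated client in $\ell$ bits.

The two theorems determine the cost of every division. For a probability vector $p$, let $C^\star(p)$ be the infimum of the totals $C$ for which the budgets $C^{(i)}=p_iC$ give $\mathcal E\le\Delta/2$.

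**Corollary 1.** *Under Assumptions 1–3, with $p_{\max}=\max_ip_i$,*

$$c_0\,d\,\min\Big\{\frac1{p_{\max}},\,1+\frac N{\lambda^4}\Big\}\ \le\ C^\star(p)\ \le\ O(d\ln d)\,\min\Big\{\frac1{p_{\max}},\,1+N\Big\}.\tag{8}$$

This follows by substituting $C_{\max}=p_{\max}C$ and $C_{\rm tot}=C$ in (6) and (7). Both sides of (8) are maximized by equal division, and minimized by giving everything to one client.

**Corollary 2.** *Let $W$ be large, and take $B=1$, $K=W^2$, $T=2W^2$, $d=W^4$ and $\sigma^2=L\Delta/W^4$. Under Assumptions 1 and 2, equal division has $C^\star=\Omega(Wd)$, whereas giving everything to one client has $C^\star=O(d\ln W)$. A total of $c_0Wd$ bits gives $\mathcal E\ge0.9\Delta$ in the first case and $\mathcal E\le e^{-\Omega(W)}\Delta$ in the second.*

Indeed, $\lambda=\Theta(\ln W)$, so (3) holds and $N/\lambda^4\ge W$. The claims now follow from (6)–(8), taking $\ell=\Theta(W)$ for the last one.

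## VI. Discussions

### A. Convex Objectives and Exact Gradients

Without non-convexity, or without noise, about $d$ bits suffice however they are divided.

**Theorem 3** (Sharing the Upload). *Let $\varepsilon$ and $\ell$ be as in Theorem 2. Suppose that Assumptions 1 and 2 hold, and that*

$$T\ge BK,\qquad W,K\le d,\qquad K\sigma^2\le BL\Delta,\qquad C_{\rm tot}\ge2d\ell.$$

*Then there is a protocol such that, for every convex $F$,*

$$\mathbb EF(\hat{\mathbf x})-\mathbb EF(\mathbf x_K)\le\varepsilon\Delta+\frac{K\sigma^2}{2BL}.\tag{9}$$

*If $\sigma=0$, convexity is not needed.*

The proof is in Appendix F. Under Assumption 3, the last term of (9) is at most $\Delta/\lambda^5$.

### B. Other Noise Distributions

Theorem 1 remains true if the supremum in (2) also ranges over all unbiased oracles with variance at most $\sigma^2$, as in [1]. So does the first case of Theorem 2, whose proof uses only second moments. Corollary 2 therefore holds for this larger class too.

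### C. Scope

Our results do not contradict the bound in [1, Sec. VI-C], which concerns one algorithm on strongly convex objectives. The experiments there also use far more than $d$ bits per client, which is outside (6).

The criterion (2) compares losses in the worst case. Our objectives have poor stationary points that are easy to find, so we prove no separation for the gradient-norm criterion. We also do not characterize the sufficient budgets when $T<BK$, where a single client has no time to run the benchmark.

## VII. Conclusion

In the high-dimensional, small-noise regime of Assumption 3, matching the loss of non-convex SGD requires either one client who can upload a model or enough total communication to keep the clients synchronized. Up to logarithmic factors, either resource is also sufficient. Equal budgets are the least favorable division, and can lose nearly the largest possible factor $W$. Whether a similar gap exists for finding stationary points remains open.

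## Appendix

### A. Proof of Lemma 1

Let $Y$ be the sample mean. Condition on the parties' randomness and on the deviations of the samples from $Y$, all of which are independent of $(\theta,Y)$. The two labels become functions $f(\theta)$ and $g(Y)$.

After rescaling $Y$, the vectors $\theta$ and $Y$ are standard Gaussians with coordinatewise correlation $\rho$, where $1-\rho^2=1/(1+b/\omega^2)$. Gaussian hypercontractivity [24] states that

$$\big\|\mathbb E[\phi(\theta)\mid Y]\big\|_2\le\|\phi(\theta)\|_{1+\rho^2}$$

for every function $\phi$.

Let $p_w$ be the probability that $f(\theta)=w$ and $w$ is close to $\theta$, and let $q_w=\Pr[g(Y)=w]$. By hypercontractivity and Cauchy–Schwarz, the success probability is at most

$$\sum_wp_w^{1/(1+\rho^2)}q_w^{1/2}\le\big(\max_wp_w\big)^{(1-\rho^2)/4}\sum_w\sqrt{p_wq_w}.$$

Here we used $\frac1{1+\rho^2}-\frac12\ge\frac{1-\rho^2}4$. The last sum is at most 1, and $p_w\le e^{-m/4}$ by (4). ∎

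### B. Proof of Lemma 2

By conditioning on its randomness, assume that the protocol is deterministic. Regard the server as a party that reads nothing and names its edge in round $T+1$.

Client $i$ has at most $2^T4^{C^{(i)}}$ possible message sequences. To see this, put a 1 before each bit and a 0 after each message, which gives a prefix-free code of length at most $2C^{(i)}+T$. Hence there are at most $2^{WT}4^{C_{\rm tot}}$ transcripts. Each transcript fixes the server's edge, so (4) gives the second bound of the lemma.

**Patterns and replay.** In all, $q=WT+1$ edges are named. Number the nodes in order of their first appearance as a tail or head, with a fixed order within each round.

The game keeps its distribution if we draw independent standard Gaussian vectors $\vartheta_1,\dots,\vartheta_{2q}$ in advance and give $\vartheta_a$ to node number $a$. Also draw in advance a noise vector $Z_{t,i}$ for each round and client. If client $i$ reads node $a$ in round $t$, it receives $\vartheta_a+\omega Z_{t,i}$.

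The *pattern* of a run records, for each named edge, its tail number, head number and validity. There are at most $(8q^2)^q$ patterns.

Given a fixed pattern and transcript, we can *replay* any party. We feed it the messages in the transcript, the validity bits in the pattern, and the samples $\vartheta_a+\omega Z_{t,i}$ prescribed by the pattern. Each replayed edge is then a function of that party's earlier samples alone. It equals the true edge whenever the run has the given pattern and transcript.

**Step 1: Paths do not merge.** By Hoeffding's inequality, except with probability $4q^2e^{-m/8}$, any two of the vectors $\operatorname{sgn}\vartheta_a$ differ in more than $m/4$ positions. No label is then close to two of them, and so:

(P1) Valid named edges of level at least 2 with the same head have the same tail.

**Step 2: A lone reader cannot pass on what it knows.** We show that the following also holds with high probability.

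(P2) If a party names a valid edge of level at least 2 in round $t$, then before round $t$ its tail was read either by that party or by at least two clients.

Suppose that party $j$ violates (P2) in round $t$, with tail number $a$. Then there is a client $i\ne j$ such that nobody other than $i$ read node $a$ before round $t$.

Fix $i,j,t$, a pattern with this property, and the messages of client $i$ only. Replay all other parties together up to round $t$, computing their messages from their replayed views. None of their samples involves $\vartheta_a$. The head label named by $j$ is therefore independent of $\vartheta_a$, and is close to it with probability at most $e^{-m/4}$.

By a union bound, (P2) fails with probability at most

$$Wq\,(8q^2)^q\,2^T4^{C_{\max}}e^{-m/4}.$$

**Step 3: The structure of a win.** Suppose that (P1) and (P2) hold and the server wins. Let $v_{n-1}$ be the tail of its edge. By (P2), two clients read $v_{n-1}$.

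For $k=n-2,\dots,1$, let $v_k$ be the common tail of the valid named edges with head $v_{k+1}$. Let $t_k$ be the first round by whose end two clients have read $v_k$. Applying (P2) to the first two readers of $v_{k+1}$ shows that $t_k$ exists and that $t_k<t_{k+1}$. Ties between readers are broken by client index.

Fix $k\le n-2$. Consider the two queries with which the first two readers of $v_{k+1}$ first read it. They have three properties.

- They name the same head label, which is close to $\vartheta_{v_k}$.
- One of the two clients has at most $b_k=t_{k+1}-t_k$ earlier samples of $v_k$. Indeed, one of them is not the first reader of $v_k$, and so has no such sample from before round $t_k$.
- Neither client has an earlier sample of any $v_l$ with $l\ge k+1$.

For the third property, note that a client who reads $v_{l+1}$ in a round $t\le t_l$ must, by (P2), have read $v_l$ earlier. Repeating this, a client who reads some $v_l$ with $l>k+1$ by round $t_{k+1}$ has already read $v_{k+1}$.

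**Step 4: Charging for the agreements.** The node numbers $v_k$, the two queries for each $k$, and the last two properties above are all determined by the pattern. Fix such a pattern and a transcript. Let $A_k$ be the event that the two replayed labels for $k$ are equal and close to $\vartheta_{v_k}$.

First reveal all variables that are not associated with $v_1,\dots,v_{n-1}$. Then, for $k=1,2,\dots$, reveal $\vartheta_{v_k}$ together with the noise in all readings of $v_k$. By the third property, $A_k$ is determined at stage $k$.

Given the earlier stages, Lemma 1 applies to $A_k$ with $b=b_k$. The client with few samples is the second party, and the other client's noise counts as independent randomness. Therefore

$$\Pr\Big[\bigcap_{k=1}^{n-2}A_k\Big]\le\exp\Big(-\frac m{16}\sum_{k=1}^{n-2}\frac1{1+b_k/\omega^2}\Big)\le\exp\Big(-\frac{m(n-2)^2}{16(n+T/\omega^2)}\Big),$$

by Cauchy–Schwarz and $\sum_kb_k\le T$. Sum over patterns and transcripts, and add the failure probabilities from Steps 1 and 2. This gives (5). ∎

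### C. Proof of Lemma 3

Measure lengths in units of $\sigma/(L\sqrt{dB})$ and losses in units of $\sigma^2/(LdB)$. Then $L=1$, a single query has noise $\mathcal N(0,BI)$, and the benchmark is

$$\mathbf x_{s+1}=\mathbf x_s-\nabla F(\mathbf x_s)+\xi_s,\qquad\xi_s\sim\mathcal N(0,I).$$

In these units, $\lambda=\ln(e+\Delta)$ and $dK\lambda^5\le\Delta$. In particular $dK\le e^\lambda$, and $\lambda\to\infty$ as $C_0\to\infty$.

**The code.** There are binary codes of constant rate and constant relative distance with encoding circuits of linear size, logarithmic depth and fan-in two [22]. The fan-out can be bounded by a constant while increasing size and depth by constant factors [23].

Take such a circuit with $m$ inputs and $M=O(m)$ wires, one for each input or gate. Choose $m=\Theta(d)$ so that $3M+1\le d$. Let $\operatorname{enc}(w)\in\{\pm1\}^M$ list all wire values on input $w$. For an absolute constant $0<\gamma\le1/4$,

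$$\|\operatorname{enc}(w)-\operatorname{enc}(w')\|\ge8\gamma\sqrt M\qquad(w\ne w').\tag{10}$$

Set $\Lambda=\lambda^2$ and $R=\Lambda\sqrt M$. For an edge $e=(k,w,w')$, put

$$y_e=\Lambda\big(\operatorname{enc}(w),\operatorname{enc}(w')\big),\qquad\text{so that}\qquad\|y_e\|=\sqrt2R.$$

**Coordinates.** We use a scalar *clock* $\tau$ and three *registers* in $\mathbb R^M$, indexed modulo 3. The objective ignores any remaining coordinates. Fix arbitrary labels $w_0,w_1$. After a translation, the initial point has $\tau=0$ and registers $\Lambda\operatorname{enc}(w_0)$, $\Lambda\operatorname{enc}(w_1)$ and $0$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa>0$ be a small absolute constant, with $1/\kappa$ an integer.

**The program.** We assign a function $f_s$ of the registers to each step $s$. Take an integer $J=\Theta(\lambda)$, with a sufficiently large constant depending on $\kappa$. Split the $K$ steps into $n=\lfloor K/J\rfloor\ge4$ blocks, each of length between $J$ and $2J$.

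In block $k$, let $y\in\mathbb R^{2M}$ denote registers $k-1$ and $k$, and let $z$ denote register $k+1$. Write $z_{\rm in}$ for the $m$ input wires of $z$. A block $k<n$ consists of four phases.

1. *Erase*, for all steps not used by the other phases, and for at least $\lambda$ steps:
$$f_s=\tfrac\kappa2\|z\|^2\,\chi\big(\|z\|/(2R)\big).$$

2. *Read*, for one step:
$$f_s=-\lambda\,\chi\Big(\frac{\|z\|}R\Big)\sum_{e=(k,w,w')\text{ valid}}\chi\Big(\frac{\|y-y_e\|}{\gamma R}\Big)\langle\theta(k,w'),z_{\rm in}\rangle.$$

3. *Round*, for $\lceil6\lambda/\kappa\rceil$ steps:
$$f_s=\kappa\Lambda^2\sum_{\text{inputs }j}V(z_j/\Lambda).$$
Here $V$ is even and $V(0)=0$. Its derivative $V'(a)$ equals $-a$ on $[0,\frac12]$, $a-1$ on $[\frac12,2]$, $3-a$ on $[2,3]$, and 0 beyond 3.

4. *Encode*, for $1/\kappa$ steps for each layer of the circuit in turn:
$$f_s=-\kappa\Lambda\sum_{g\text{ in the layer}}z_g\,\chi\big(z_g/(2\Lambda)\big)\,G_g(z/\Lambda).$$
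To define $G_g$, apply to each input wire of gate $g$ a fixed smooth function that equals the sign outside $[-\frac12,\frac12]$. Then apply the multilinear extension of the gate's truth table.

Throughout block $n$, let $f_s=-\kappa R^2P(\|y\|/R)$. Here $P$ is fixed, smooth and nondecreasing, with $P'=1$ on $[1,5]$ and $P'=0$ outside $[\frac12,6]$.

**The objective.** Define $h$ by $h(0)=0$ and

$$h'(r)=\kappa\max\{0,\min\{r-3R,\ D-r\}\},$$

where $D$ is chosen so that $h(D)=0.98\Delta$. With $y$ as in block $n$, the *wells* are

$$H=h(\|y\|)\sum_{e\text{ valid of level }n}\chi\Big(\frac1\gamma\Big\|\frac y{\|y\|}-\frac{y_e}{\|y_e\|}\Big\|\Big).$$

Let $U(0)=0$ and $U'=R$ on $[-R,(K+1)R]$. On either side of this interval, let $U'$ fall linearly to zero over a distance $2R$ and then stay zero. Set

$$F_\theta=-U(\tau)+\sum_{s=0}^{K-1}\chi(4\tau/R-4s)\,f_s-H.\tag{11}$$

**Property 1.** A hidden vector has norm above $3\sqrt m$ with probability at most $e^{-2m}$. There are $(n+1)2^m$ hidden vectors, so $\theta$ is admissible with probability $1-o(1)$.

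For admissible $\theta$, every $f_s$ satisfies

$$|f_s|=O(\kappa R^2),\qquad\|\nabla f_s\|=O(\kappa R),\qquad\operatorname{Lip}(\nabla f_s)=O(\kappa),\tag{12}$$

with constants independent of $\kappa$. For erasing, rounding and block $n$, this follows by scaling. For encoding, we also use that each coordinate occurs in a bounded number of terms. For reading, the terms have disjoint supports by (10), and $\lambda\|\theta(k,w')\|\le3R/\lambda\le\kappa R$.

The clock cutoffs in (11) do not overlap, and their first two derivatives are $O(1/R)$ and $O(1/R^2)$. By (12), the sum in (11) has an $O(\kappa)$-Lipschitz gradient.

The same holds for $H$. Its terms have disjoint supports by (10). At radius $r$, we have $h\le\kappa r^2$ and $h'\le\kappa r$, and $h'$ is $\kappa$-Lipschitz. The angular cutoffs have first and second derivatives $O(1/r)$ and $O(1/r^2)$.

Since $U'$ is $\frac12$-Lipschitz, we can fix $\kappa$ so that $\nabla F_\theta$ is 1-Lipschitz. From now on, constants may depend on $\kappa$. Finally,

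$$|F_\theta+H|=O(KR^2)=O(Kd\lambda^4)=O(\Delta/\lambda)\le0.01\Delta,\qquad0\le H\le0.98\Delta.\tag{13}$$

This proves Property 1.

**Properties 3 and 4.** Consider the read and well terms for all edges, whether valid or not. Where a read term is active, the three registers together have norm less than $3R$, so no well is active. Thus at most one such term is active at any $\mathbf x$. Let $e(\mathbf x)$ be its edge, or a fixed edge if there is none. Property 4 follows from (13).

If the active term is a well, the validity of $e(\mathbf x)$ determines $\nabla F_\theta(\mathbf x)$. If there is no active term, or if $e(\mathbf x)$ is invalid, the gradient is also known. In the remaining case,

$$\nabla F_\theta(\mathbf x)=a(\mathbf x)+A(\mathbf x)\,\theta(\text{head of }e(\mathbf x)),$$

where the vector $a(\mathbf x)$ and the matrix $A(\mathbf x)$ are known.

The cutoffs have gradients $O(1/R)$, and $\|z\|\le2R$ on their support. Hence $\|A(\mathbf x)\|\le C_2\lambda$ for an absolute constant $C_2$. Take $\omega^2=B/(C_2\lambda)^2$. Substituting the game's sample for the hidden vector gives the correct mean, and noise covariance $\omega^2AA^{\top}\preceq BI$. Adding independent Gaussian noise raises the covariance to exactly $BI$. This proves Property 3.

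**Property 2.** Let $\nu=3\sqrt\lambda$. Since $dK\le e^\lambda$, with probability $1-o(1)$ every coordinate of every $\xi_s$ has magnitude at most $\nu$. Likewise, all partial sums of the clock noise have magnitude at most $\nu\sqrt K\le R/4$.

On these events, induction gives $|\tau_s-sR|\le R/4$. So at step $s$ the registers follow the gradient of $f_s-H$.

We analyze blocks $1,\dots,n-1$ for the recursion driven by $f_s$ alone. All register coordinates will stay below $2\Lambda$ in magnitude. Any two registers then have joint norm less than $3R$, so this recursion coincides with the benchmark.

Let $w_k$, for $k\ge2$, be the sign vector of the input wires written in block $k-1$. It depends only on the noise and on hidden vectors of levels below $k$. Hence $\theta(k,w_k)$ is standard Gaussian. A standard normal variable lies in $(-0.1,0.1)$ with probability less than $0.08$. So with probability $1-o(1)$, for every $k<n$, all coordinates of $\theta(k,w_k)$ have magnitude at most $\nu$, and at most $m/8$ have magnitude below $0.1$.

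We show by induction that at the start of block $k$, the edge $e=(k,w_{k-1},w_k)$ is valid and $\|y-y_e\|_\infty=O(J\nu)=o(\Lambda)$. Each register is erased every third block, so errors do not accumulate across blocks.

*Erase and read.* During erasure, $z\leftarrow(1-\kappa)z+\xi$, which leaves $\|z\|_\infty=O(\nu)$. In the read step, the cutoffs for $e$ equal 1 near the current point. Afterwards, each input wire satisfies

$$z_j=\lambda\,\theta(k,w_k)_j+O(\nu)=o(\Lambda).$$

*Round.* While $|z_j|<2\nu/\kappa$, the input wire follows $z_j\leftarrow(1+\kappa)z_j+\xi$. After $u=\lceil4\lambda/\kappa\rceil+1$ steps, this linear recursion is Gaussian given its starting value, with standard deviation at least $(1+\kappa)^{u-1}\ge e^{2\lambda}$. So the wire fails to leave the interval within $u$ steps with probability $O(\nu e^{-2\lambda})$. A union bound over the $mn\le e^\lambda$ pairs of input wires and blocks gives $o(1)$.

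Once $|z_j|\ge2\nu/\kappa$, the wire keeps its sign. Its magnitude grows by a factor of at least $1+\kappa/2$ per step until it reaches $\Lambda/2$. Its distance from $\pm\Lambda$ then contracts by $1-\kappa$ per step, up to an additive $\nu$. Within $O(\ln\Lambda)=o(\lambda)$ further steps, that distance is $O(\nu)$.

If $|\theta(k,w_k)_j|\ge0.1$, the wire starts outside the interval with the correct sign. Thus $w_{k+1}$ is close to $\theta(k,w_k)$, and the next edge is valid.

*Encode.* When a layer is processed, its input wires are within $o(\Lambda)$ of their correct values $\pm\Lambda$. Each $G_g$ is therefore locally constant, and exerts no force on those wires. The gate wire starts at $O(J\nu)$ and moves by $\kappa\Lambda$ times the correct gate value in each of $1/\kappa$ steps, plus noise. The block ends with $\|z-\Lambda\operatorname{enc}(w_{k+1})\|_\infty=O(J\nu)$. This completes the induction.

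*The last block.* It starts with $\|y-y_e\|=o(R)$ for a valid edge $e$ of level $n$. While the angular cutoff for $e$ equals 1, the drift of $y$ is radial and outward. The norms of the noise vectors in this block sum to $O(J\nu\sqrt M)=o(R)$. So $r=\|y\|$ stays above $R$, the direction of $y$ changes by $o(1)$ in total, and the cutoff remains 1.

The radius passes $5R$ within $O(1)$ steps. Next, $r-3R$ grows by a factor of at least $1+\kappa/2$ per step until $r\ge(D+3R)/2$. After that, $\max\{D-r,0\}$ contracts by $1-\kappa$ per step, up to an additive $o(R)$.

Since $\ln D=O(\lambda)$, a large enough constant in $J$ ensures that $r\ge D-R$ at the end. Then $H\ge0.98\Delta-\kappa R^2/2\ge0.97\Delta$, and (13) gives Property 2. ∎

### D. Proof of Theorem 1

Run any protocol on the random objective $F_\theta$. By Property 3 of Lemma 3, this defines a protocol for the game with the same budgets, in which the server names $e(\hat{\mathbf x})$.

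Since $T\ge BK$, we have $n+T/\omega^2=O(\lambda^2T/B)$. Hence

$$\frac{m(n-2)^2}{16(n+T/\omega^2)}=\Omega\Big(\frac{dN}{\lambda^4}\Big),\qquad\Gamma=O(d/C_0).$$

Choose $c_0$ small. If $N\ge\lambda^4$, then (5) and (6) show that the winning probability is $e^{-\Omega(d)}$. If $N<\lambda^4$, then $C_{\rm tot}\le2c_0d$, and the second bound of Lemma 2 gives the same conclusion.

Now condition on $\theta$ being admissible, which changes probabilities by $o(1)$. Lemma 3 gives

$$\mathbb EF_\theta(\hat{\mathbf x})\ge-(0.01+o(1))\Delta,\qquad\mathbb EF_\theta(\mathbf x_K)\le-(0.96-o(1))\Delta.$$

For large $C_0$, some admissible $\theta$ therefore has compression error at least $0.9\Delta$. ∎

### E. Proof of Theorem 2

**Uploading a point.** Smoothness gives

$$\mathbb EF(\mathbf x_{s+1})\le\mathbb EF(\mathbf x_s)-\frac1{2L}\mathbb E\|\nabla F(\mathbf x_s)\|^2+\frac{\sigma^2}{2BL}.$$

Summing and using $K\sigma^2\le BL\Delta$, we get $\sum_s\mathbb E\|\nabla F(\mathbf x_s)\|^2\le3L\Delta$. Thus

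$$\mathbb E\|\mathbf x_K-\mathbf x_0\|^2\le\frac{2K}{L^2}\cdot3L\Delta+\frac{2K\sigma^2}{BL^2}\le\frac{8K\Delta}L.\tag{14}$$

Let $X$ be any random vector with $\mathbb E\|X-\mathbf x_0\|^2\le8K\Delta/L$, each of whose coordinates is known to a designated client. That client rounds its coordinate of $X-\mathbf x_0$ without bias to a grid of mesh $\sqrt{\varepsilon\Delta/(Ld)}$. If the coordinate exceeds $\sqrt{32K\Delta/(L\varepsilon)}$ in magnitude, it sends an overflow symbol instead.

The server outputs the rounded point, or $\mathbf x_0$ if any overflow occurs. There are $O(\sqrt{dK}/\varepsilon)$ symbols and $K\le d$, so $\ell$ bits per coordinate suffice.

By smoothness, rounding adds at most $\varepsilon\Delta/8$ to the expected loss. Overflow has probability at most $\varepsilon/4$ by Markov's inequality, and adds at most $\Delta$ when it occurs. Hence

$$\mathbb EF(\hat{\mathbf x})\le\mathbb EF(X)+\varepsilon\Delta/2.\tag{15}$$

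Whatever symbols are sent, we also have

$$F(\hat{\mathbf x})-\inf F\le2\Delta+L\|\hat{\mathbf x}-\mathbf x_0\|^2=O(dK\Delta/\varepsilon).\tag{16}$$

If $C_{\max}\ge d\ell$, one client runs the benchmark and uploads it, and (15) finishes the proof.

**Synchronizing a step.** We now analyze Algorithm 1, where $b\ge2$. The Poisson matching lemma [20] states the following. Fix a $\sigma$-finite reference measure. Shared randomness can supply a sample $S_P\sim P$ simultaneously for every probability density $P$, in such a way that for any densities $P$ and $Q$,

$$\Pr[S_Q\ne S_P\mid S_P]\le1-\Big(1+\frac{P(S_P)}{Q(S_P)}\Big)^{-1}\le\min\Big\{1,\frac{P(S_P)}{Q(S_P)}\Big\}.\tag{17}$$

Use the units of Appendix C, and suppose that all clients hold the same $\mathbf x_s$. Their updates $\mu_i$ are independent, with law $\mathcal N(\mathbf x_s-\nabla F(\mathbf x_s),I/b)$. On one group of coordinates, let $P_i=\mathcal N(\mu_i,(1-1/b)I)$.

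Using fresh shared randomness, the designated client $i$ draws $(X,a)$ from $P_i\times\operatorname{Unif}\{0,1\}^\ell$ and sends $a$. Client $j$ takes the shared sample for the product of $P_j$ and the point mass at $a$. Apply (17) for each fixed value of $a$. Client $j$ fails to recover $X$ with probability at most

$$\mathbb E\min\Big\{1,2^{-\ell}\frac{P_i(X)}{P_j(X)}\Big\}\le2^{-\ell/8}\,\mathbb E\Big(\frac{P_i(X)}{P_j(X)}\Big)^{1/8}.$$

The log-likelihood ratio equals $\frac12\|\delta\|^2+\langle\delta,Z\rangle$. Here $\delta\sim\mathcal N(0,\frac2{b-1}I)$ and $Z\sim\mathcal N(0,I)$ are independent, and have dimension at most $b$. The last expectation therefore equals

$$\mathbb E\,e^{9\|\delta\|^2/128}\le\Big(1-\frac9{32(b-1)}\Big)^{-b/2}\le2.$$

**Error and budget.** Consider the ideal run in which every client is told each designated sample. Each step has total noise covariance $I/b+(1-1/b)I=I$, because the noise is independent across coordinates and clients. The same independence shows that the last step, assembled from different clients, has the law of a benchmark step. So the vector to be uploaded has exactly the law of $\mathbf x_K$, and (15) applies.

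The actual run differs from the ideal one with probability at most $2WKd\,2^{-\ell/8}$. By (16) and $W,K\le d$, this adds at most $\varepsilon\Delta/2$ to the expected loss when $C_1$ is large.

The protocol takes at most $bBK\le T$ rounds. Since $K/b\le2N$, it sends at most

$$d+K\lceil d/b\rceil\le2d+2dN$$

pieces of $\ell$ bits each. These can be assigned to the clients arbitrarily in advance. The budgets can pay for

$$\sum_i\lfloor C^{(i)}/\ell\rfloor\ge C_{\rm tot}/\ell-W\ge2d+3dN$$

pieces, which is enough. ∎

### F. Proof of Theorem 3

Each client runs the benchmark independently. Since $C_{\rm tot}/\ell-W\ge d$, we can assign every coordinate to a client with $\ell$ bits available for it. Let $X$ be the vector assembled from these clients' final iterates.

Each coordinate of $X$ has the same law as that coordinate of $\mathbf x_K$. Hence $X$ has the same mean $\bar{\mathbf x}$ and the same total variance as $\mathbf x_K$. It also satisfies the bound in (14), so it can be uploaded as in Appendix E.

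If $F$ is convex, the map $\mathbf x\mapsto\mathbf x-\nabla F(\mathbf x)/L$ is nonexpansive. The mean squared distance between two independent runs therefore grows by at most $2\sigma^2/(BL^2)$ per step. This gives $\mathbb E\|X-\bar{\mathbf x}\|^2\le K\sigma^2/(BL^2)$. By smoothness and Jensen's inequality,

$$\mathbb EF(X)\le F(\bar{\mathbf x})+\frac{K\sigma^2}{2BL}\le\mathbb EF(\mathbf x_K)+\frac{K\sigma^2}{2BL}.$$

If $\sigma=0$, all runs coincide, so $X=\mathbf x_K$ for every $F$. In both cases, (15) gives (9). ∎
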